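# CONDITIONS FOR THE ASYMPTOTIC OPTIMALITY OF PARABOLOID SEARCH PLANS FOR GAUSSIAN MOVING TARGETS

Claude

*Autonomous unpublished manuscript*

Let a target move in $\mathbb R^n$ according to a Gaussian process with nonsingular marginals, in discrete time or, under mild regularity assumptions, in continuous time. Infinitely divisible effort is available at the rate $Mm(t)$ up to a fixed time $T$, and the detection function is exponential. For a stationary target the optimal allocation is Koopman's inverted paraboloid. We ask whether the paraboloid survives when the target moves. As $M\to\infty$, the least probability of failure is $\exp\{-(\gamma+o(1))M^{2/(n+2)}\}$. A convex program produces a canonical paraboloid plan, and theorem 1 gives a necessary and sufficient condition for this plan to attain the constant $\gamma$. The condition holds for every linear state model with invertible transitions and state dimension at most $n+2$, including position-velocity models in the plane. In state dimension $n+3$ there are discrete-time targets for which no family of paraboloid plans attains $\gamma$. We find the exact worst-case asymptotic loss of the canonical plan in every state dimension.

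For a planar Brownian target with circular normal initial position and a constant rate of effort, the canonical plan has a closed form. Its failure probability and the optimal one both obey Koopman's formula $(1+V)e^{-V}$, for an explicit $V$, up to an explicit factor which does not depend on the effort.

## 1. Introduction

This paper determines when the classical solution of the search problem for a stationary normal target carries over to a moving one. Koopman (1957) showed that the optimal effort density for a circular normal target in the plane is an inverted paraboloid over a disk. If the variance in each coordinate is $s^2$ and the total effort is $\pi s^2V^2$, the search fails with probability $(1+V)e^{-V}$; see §2.2 of Stone (1975).

For a moving target in discrete time, theorem 2 of Stone (1979) says that an optimal plan solves a stationary problem at each time $t$. The density $\tilde g_t$ in that problem is the target's density conditioned on failure at all other times. The conditioning destroys normality, so the theorem gives no reason to expect paraboloids even when the motion is Gaussian. Nevertheless, paraboloids often reappear when the effort is large. Whether they must do so is decided by the dimension $d$ of the state which drives the target.

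Call a family of plans asymptotically optimal if the logarithm of its failure probability is asymptotic to the best possible one as the effort grows. For the Gaussian targets defined in §2 we construct a canonical family of paraboloid plans and prove the following.

* The family is asymptotically optimal if and only if a certain finite dimensional space of paths carries a random path with uniform marginals. In discrete time, if this family is not asymptotically optimal, then no family of paraboloid plans is (theorem 1).
* The condition always holds for linear state models with invertible transitions and $d\le n+2$, and it can fail for $d=n+3$. In the worst case the canonical plan needs $\kappa(n,d)$ times as much effort to match the optimal exponent. The constant is explicit, and $\kappa(2,d)=2-4/d$ for $d\ge4$ (theorem 3).
* When the condition holds and the motion is suitably nondegenerate, every asymptotically optimal family converges weakly, after rescaling, to the canonical paraboloids (theorem 2). This applies to Brownian targets and to the integrated Ornstein-Uhlenbeck target in the plane.
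* Some bounds hold at every level of effort. For any planar Gaussian target in discrete time, some paraboloid plan with twice the effort does at least as well as every plan (theorem 4). For $d=n$, Koopman's formula is correct up to a factor independent of the effort (theorem 5).

Earlier work is mostly of a different kind. Hellman (1972), Saretsalo (1973) and Stone (1979) characterize optimal plans without solving for them. Brown (1980) computes them numerically, and Washburn (1981) bounds the error of a computed plan; see Stone, Royset and Washburn (2016) for an account. Hellman (1971) evaluates a uniform search of a fixed disk for a diffusing target, and Mangel (1982) gives formal asymptotics for a prescribed searcher path. Stone and Richardson (1974) obtain explicit solutions for conditionally deterministic motions which reduce to a stationary problem. To our knowledge neither the optimal exponent nor the limiting plan has been found before, even for Brownian motion.

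Several ideas below are borrowed. The limiting problem in §3 resembles the datum search games with an energy constraint of Hohzaki and Washburn (2001). Devroye and Letac (2015) used Archimedes' theorem on projections of a sphere to construct uniform variables with given correlations, and we use it in the same way. The perturbation in the proof of theorem 2 is modeled on the argument of Brenier (1993) for uniqueness of the pressure in an incompressible fluid. Spreading directions over a sphere, as we do in theorem 3, is a familiar way of bounding Grothendieck-type constants from below.

There are three limitations. The negative results for arbitrary paraboloid plans are proved only in discrete time. The constant $\kappa(n,d)$ is sharp for the canonical plan, and we do not determine the worst-case loss of the best paraboloid plan. Finally, we neither prove nor need the existence of exactly optimal plans.

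The problem is stated in §2, and the necessary and sufficient condition is proved in §3. The state dimension is treated in §4, and Markov and Brownian targets in §5.

## 2. Problem statement

The time set $\mathbb T$ is $\{0,1,\dots,T\}$ or $[0,T]$, and $dt$ denotes counting or Lebesgue measure accordingly. Let $m$ be a Borel function on $\mathbb T$ lying between two positive constants, and put $d\mu=m(t)\,dt$.

We measure positions from the target's mean track. A *Gaussian target* is then a centered Gaussian process $\{X_t\}$ in $\mathbb R^n$, with covariance $K(s,t)=E[X_sX_t^\top]$, such that every $K(t,t)$ is nonsingular. In continuous time we also assume that $E|X_t-X_s|^2\le C|t-s|$, and we take the version with continuous paths.

For $M>0$ let $\Psi(Mm)$ be the set of Borel functions $\psi\ge0$ with $\int\psi(y,t)\,dy=Mm(t)$ for all $t$. The failure probability of a plan and its infimum are

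$$Q[\psi]=E\exp\Big(-\int\psi(X_t,t)\,dt\Big),\qquad Q^*(M)=\inf_{\psi\in\Psi(Mm)}Q[\psi].$$

A bounded plan attaining the infimum is *$T$-optimal*. A family $\psi_M\in\Psi(Mm)$ is *asymptotically optimal* if $\log Q[\psi_M]/\log Q^*(M)\to1$ as $M\to\infty$.

Throughout, $R=M^{1/(n+2)}$. Every $\psi\in\Psi(Mm)$ can be written

$$\psi(y,t)=R^2m(t)f_t(y/R),\tag{2.1}$$

where each $f_t$ is a probability density. We call $f$ the *profile* of $\psi$.

*Paraboloids.* For a positive definite $n\times n$ matrix $S$, let $\mathcal E(S)=\{y:y^\top S^{-1}y\le n+2\}$. The uniform distribution on this ellipsoid has covariance $S$ and density

$$u(S)=c_n(\det S)^{-1/2},\qquad c_n=\Gamma(1+n/2)\,[\pi(n+2)]^{-n/2}.$$

The function $u$ is strictly convex, with gradient $-\frac12a(S)$, where $a(S)=u(S)S^{-1}$. We put $u(S)=\infty$ for singular $S$. Define

$$q_S(y)=\tfrac12u(S)\,(n+2-y^\top S^{-1}y),\qquad \pi_S=\max(q_S,0).$$

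Then $\pi_S$ is a probability density. A *paraboloid plan* is a plan for which every $f_t$ is a translate of some $\pi_S$. The center and the matrix may depend on $t$.

*Gaussian measures.* Let $\mathcal C$ be the space of continuous paths with the uniform norm. Let $H\subset\mathcal C$ be the Cameron-Martin space of $X$, with norm $\|\cdot\|$, which we set equal to $\infty$ off $H$. The evaluation maps $L_th=h_t$ satisfy $L_sL_t^*=K(s,t)$, so that $\|L_t-L_s\|^2\le E|X_t-X_s|^2$. We use three standard facts; see Bogachev (1998) and Deuschel and Stroock (1989).

(G1) If $\{e_j\}$ is an orthonormal basis of $H$ and the $\xi_j$ are independent standard normal variables, then $\sum\xi_je_j$ converges a.s. in $\mathcal C$ and has the law of $X$.

(G2) For $h\in H$ there is a centered normal variable $\hat h$ such that $E\,F(X)=E[F(X+h)\exp(-\hat h-\frac12\|h\|^2)]$ for all Borel $F\ge0$.

(G3) Closed balls of $H$ are compact in $\mathcal C$. For bounded continuous $F$ on $\mathcal C$,

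$$-R^{-2}\log E\,e^{-R^2F(X/R)}\to\min_{h\in H}\{\tfrac12\|h\|^2+F(h)\}\quad\text{as }R\to\infty.$$

## 3. Necessary and sufficient conditions

We first identify the optimal exponent and construct the canonical plan.

*The optimal exponent.* Let $\mathcal F$ be the convex set of bounded profiles which are continuous in $y$. Define

$$\Phi_f(h)=\tfrac12\|h\|^2+\int f_t(h_t)\,d\mu,\qquad \gamma=\sup_{f\in\mathcal F}\ \min_{h\in H}\Phi_f(h).$$

**LEMMA 1.** *Let $\psi\in\Psi(Mm)$ have profile $f$, and put $\tilde f_t(y)=Ef_t(y+X_t/R)$. Then $\tilde f\in\mathcal F$ and*

$$-\log Q[\psi]\le R^2\min\Phi_{\tilde f}\le\gamma R^2.\tag{3.1}$$

*Moreover, $-R^{-2}\log Q^*(M)\to\gamma$ as $M\to\infty$.*

PROOF. The function $\tilde f_t$ is the convolution of $f_t$ with a normal density, and these normal densities are bounded uniformly in $t$. Thus $\tilde f\in\mathcal F$. By (2.1), $Q[\psi]=E\exp(-R^2\int f_t(X_t/R)\,d\mu)$. Applying (G2) with the shift $Rh$, and then Jensen's inequality, gives $Q[\psi]\ge\exp(-R^2\Phi_{\tilde f}(h))$ for all $h\in H$. This proves (3.1). Applying (G3) to plans with a fixed profile in $\mathcal F$ gives $\liminf(-R^{-2}\log Q^*(M))\ge\gamma$. ∎

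*The canonical plan.* Consider the problem of minimizing

$$J(\Sigma)=\tfrac12\operatorname{tr}\Sigma+\int u(L_t\Sigma L_t^*)\,d\mu\tag{3.2}$$

over nonnegative trace class operators $\Sigma$ on $H$. In discrete time this is a finite dimensional convex program. Let $v$ be its value.

Given $\Sigma$, write $S_t=L_t\Sigma L_t^*$, which is continuous in $t$. When all the $S_t$ are nonsingular, put $u_t=u(S_t)$, $a_t=a(S_t)$, $\mathcal E_t=\mathcal E(S_t)$, and

$$U=\int u_t\,d\mu,\qquad A=\int L_t^*a_tL_t\,d\mu,\qquad N=\ker(I-A).$$

The operator $A$ is nonnegative and of trace class, so $N$ has finite dimension.

**LEMMA 2.** *The minimum in (3.2) is attained. All minimizers have the same matrices $S_t$, and these are nonsingular. An operator $\Sigma$ with nonsingular $S_t$ is a minimizer if and only if*

$$A\le I\quad\text{and}\quad\operatorname{range}\Sigma\subset N.\tag{3.3}$$

*For a minimizer, $\operatorname{tr}\Sigma=nU$ and $v=\frac12(n+2)U$.*

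PROOF. Let $\Pi_j$ be the projection onto the first $j$ vectors of an orthonormal basis of $H$. By Dini's theorem, $L_t\Pi_jL_t^*\to K(t,t)$ uniformly. Fix $j$ so that these matrices are uniformly positive definite. Then $J(\Pi_j)<\infty$.

A minimizing sequence has bounded trace, so a subsequence converges in the weak operator topology. Along it each $S_t$ converges, and Fatou's lemma, applied to both terms of (3.2), shows that the limit is a minimizer. Strict convexity of $u$ determines $S_t$ for almost every $t$, and continuity determines it for all $t$.

Let $\Sigma$ be a minimizer. Then $S_t$ is nonsingular for almost every $t$. For $h\in H$ and $\epsilon>0$, comparison with $\Sigma+\epsilon\,h\otimes h$ gives

$$\int\epsilon^{-1}[u(S_t)-u(S_t+\epsilon h_th_t^\top)]\,d\mu\le\tfrac12\|h\|^2.$$

The integrand is nonnegative, so Fatou's lemma yields

$$\int h_t^\top a(S_t)h_t\,d\mu\le\|h\|^2.\tag{3.4}$$

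Summing over the first $j$ basis vectors shows that $\operatorname{tr}a(S_t)$ is integrable.

Suppose that time is continuous and that $S_sx=0$ for some $s$ and some unit vector $x$. Then $x^\top S_tx=\|\Sigma^{1/2}(L_t-L_s)^*x\|^2\le C|t-s|$. Hence $\operatorname{tr}a(S_t)\ge c|t-s|^{-3/2}$, which is not integrable. Thus every $S_t$ is nonsingular, and (3.4) says that $A\le I$.

Differentiating $J(c\Sigma)$ at $c=1$ gives $\operatorname{tr}\Sigma=nU$, and the formula for $v$ follows. Also $\operatorname{tr}A\Sigma=\int\operatorname{tr}(a_tS_t)\,d\mu=nU$. Therefore $\operatorname{tr}(I-A)\Sigma=0$, which completes the proof of (3.3).

Conversely, if (3.3) holds, convexity of $u$ gives $J(\Sigma')\ge J(\Sigma)+\frac12\operatorname{tr}(I-A)(\Sigma'-\Sigma)\ge J(\Sigma)$ for every $\Sigma'$. ∎

From now on $\Sigma$ is a minimizer, and $\zeta$ is a centered Gaussian element of $N$ with covariance operator $\Sigma$. The *canonical plan* $\psi_M^\circ\in\Psi(Mm)$ is the plan with profile $f_t^\circ=\pi_{S_t}$. Since $\pi_S\ge q_S$,

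$$\Phi_{f^\circ}(h)\ge v+\tfrac12\langle h,(I-A)h\rangle\ge v.\tag{3.5}$$

Equality holds throughout if and only if $h\in N$ and $h_t\in\mathcal E_t$ for all $t$. Put

$$V=vR^2=vM^{2/(n+2)}.$$

**LEMMA 3.** (a) *For every $M>0$,*

$$e^{-V}\le Q[\psi_M^\circ]\le(1+V)^{(\operatorname{tr}A)/2}e^{1-V}.\tag{3.6}$$

(b) *Suppose that a random element $\eta$ of $H$ has $E\|\eta\|^2=nU$, and that each $\eta_t$ has a density bounded by $\kappa u_t$. Then $\gamma\le\kappa^{2/(n+2)}v$.*

PROOF. The total effort density along any path is at most $R^2\int f_t^\circ(0)\,d\mu=V$, which gives the lower bound in (3.6). It is at least $(V-\frac12\int X_t^\top a_tX_t\,d\mu)^+$. Let $\alpha_j\in[0,1]$ be the eigenvalues of $A$, and use an eigenbasis in (G1). This gives

$$Q[\psi_M^\circ]\le E\exp\Big(-\big(V-\tfrac12\textstyle\sum_j\alpha_j\xi_j^2\big)^+\Big).\tag{3.7}$$

For $0<\theta<1$ we have $x^+\ge\theta x$ and $1-\theta\alpha_j\ge(1-\theta)^{\alpha_j}$. Hence the right side of (3.7) is at most $e^{-\theta V}(1-\theta)^{-(\operatorname{tr}A)/2}$. Taking $\theta=V/(1+V)$ proves (a).

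For (b), let $f\in\mathcal F$ and $c>0$. Then $\min\Phi_f\le E\Phi_f(c\eta)\le\frac12c^2nU+c^{-n}\kappa U$. Take $c^{n+2}=\kappa$. ∎

Part (a), together with part (b) for $\eta=\zeta$, shows that $0<v\le\gamma<\infty$. The canonical plans are asymptotically optimal exactly when $\gamma=v$.

**THEOREM 1.** *For a Gaussian target, the canonical plans are asymptotically optimal if and only if*

$$\text{there is a random element }\eta\text{ of }N\text{ such that }\eta_t\text{ is uniform on }\mathcal E_t\text{ for every }t.\tag{3.8}$$

*In that case $Q^*(M)$ also lies between the bounds in (3.6) for every $M$. If time is discrete and (3.8) fails, then no family of paraboloid plans is asymptotically optimal.*

*Proof of sufficiency.* If (3.8) holds, then $E\|\eta\|^2=E\langle\eta,A\eta\rangle=\int\operatorname{tr}(a_tS_t)\,d\mu=nU$. Lemma 3(b) with $\kappa=1$ gives $\gamma=v$, and (3.1) gives $Q^*(M)\ge e^{-V}$.

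*Proof of necessity.* Suppose that $\gamma=v$. Let $\mathcal P$ be the set of probability measures $\nu$ on $\mathcal C$ with $\int\frac12\|h\|^2d\nu\le v$. It is convex, and it is weakly compact by (G3) and Prokhorov's theorem.

The function $(\nu,f)\mapsto\int\Phi_f\,d\nu$ on $\mathcal P\times\mathcal F$ is finite, affine in each variable, and lower semicontinuous in $\nu$. Under these hypotheses the theorem of Fan (1953) allows the minimum over $\nu$ and the supremum over $f$ to be interchanged. For each $f$ we have $\min\Phi_f\le v$, so the point mass at a minimizer of $\Phi_f$ belongs to $\mathcal P$. Hence there is a random path $\eta$ with

$$E\Phi_f(\eta)\le v\quad\text{for all }f\in\mathcal F.\tag{3.9}$$

Take $f=f^\circ$. By (3.5), equality holds in (3.9), and almost surely $\eta\in N$ and $\eta_t\in\mathcal E_t$ for all $t$.

Now let $p$ be a bounded continuous probability density, and replace $f_t^\circ$ by $p$ on an arbitrary Borel set of times. Then (3.9) shows that

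$$Ep(\eta_t)\le\lambda(t)\equiv Ef_t^\circ(\eta_t)$$

for almost every $t$. Both sides are continuous in $t$, so the inequality holds for all $t$ and all $p$. Therefore $\eta_t$ has a density $g_t\le\lambda(t)$. Since $\int f_t^\circ(y)[\lambda(t)-g_t(y)]\,dy=0$, this density equals $\lambda(t)$ almost everywhere on $\mathcal E_t$. It vanishes off $\mathcal E_t$, and (3.8) follows.

*Proof of the last assertion.* Let time be discrete, and let $\psi_M$ be an asymptotically optimal family of paraboloid plans with profiles $f^M$. We must show that $\gamma\le v$.

Choose a sequence $M\to\infty$ along which, for each $t$, the semiaxes of the supporting ellipsoid converge in $[0,\infty]$ and its center converges or tends to infinity. If the shortest semiaxis tends to $0$, the supports lie in slabs of vanishing width. If it does not and the longest tends to $\infty$, the heights tend to $0$. In the remaining case the shapes converge. Thus $f_t^M$ converges in measure on bounded sets to a limit $f_t$. This limit is a paraboloid $\pi_{S_t'}(\cdot-x_t)$ for $t$ in some set $\mathbb T'$, and it is zero for the other $t$.

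The space $H$ has finite dimension, and

$$Q[\psi_M]=(R^2/2\pi)^{(\dim H)/2}\int_H\exp(-R^2\Phi_{f^M}(h))\,dh.$$

Each $L_t$ is onto, so $\Phi_{f^M}\to\Phi_f$ in measure on bounded sets. Since $\Phi_f$ is continuous, for every $\epsilon>0$ the set where $\Phi_{f^M}<\min\Phi_f+\epsilon$ eventually has measure bounded away from zero. It follows that $\min\Phi_f\ge\gamma$.

For $t\in\mathbb T'$ let $\partial_t$ be the boundary of the support of $f_t$. We claim that some minimizer $h^*$ of $\Phi_f$ has $h_t^*\notin\partial_t$ for all $t\in\mathbb T'$. Suppose not, and let $b=1+\int\max f_t\,d\mu$. Each $\partial_t$ is a compact null set, so there is a $g\in\mathcal F$ with $m(t)g_t>b$ on $\partial_t$ for $t\in\mathbb T'$. The open set where $\Phi_g-\Phi_f>1$ then contains all minimizers of $\Phi_f$. Outside that set, $\Phi_f\ge\min\Phi_f+\delta$ for some $\delta>0$, and $\Phi_g-\Phi_f\ge-b$. For small $\epsilon>0$ we conclude that

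$$\min\Phi_{(1-\epsilon)f+\epsilon g}>\min\Phi_f\ge\gamma.$$

But $(1-\epsilon)f+\epsilon g$ is dominated by a member of $\mathcal F$. This contradicts the definition of $\gamma$ and proves the claim.

Near $h^*$, the function $\Phi_f$ agrees with the polynomial

$$\Theta(h)=\tfrac12\|h\|^2+\sum_{t:\,f_t(h_t^*)>0}m(t)\,q_{S_t'}(h_t-x_t).$$

A local minimum of a polynomial of degree at most two is a global minimum, so $\Theta\ge\gamma$ on $H$. By the tangent inequality for the convex function $u$,

$$Eq_{S_t'}(\zeta_t-x_t)\le u(S_t')-\tfrac12\operatorname{tr}\big[a(S_t')(S_t-S_t')\big]\le u(S_t).$$

Hence $\gamma\le E\Theta(\zeta)\le J(\Sigma)=v$, and the theorem is proved. ∎

The conditions of Stone (1979) say that the target's density, given failure of the whole search, is constant on the region searched at time $t$ and no larger elsewhere. Condition (3.8) asks that this flatness be achievable by a mixture of the paths most likely to escape the canonical plan.

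*The shape of optimal plans.* For a stationary target only the total allocation over time matters, so optimal plans need not be paraboloids at each instant. Sufficiently random motion removes this freedom.

**THEOREM 2.** *Let (3.8) hold. Suppose either that time is discrete and $(X_0,\dots,X_T)$ has a joint density, or that time is continuous and $H$ is a Sobolev space $W^{j,2}([0,T];\mathbb R^n)$, for an integer $j\ge1$, with an equivalent norm. If the plans $\psi_M$ are asymptotically optimal and have profiles $f^M$, then*

$$f_t^M(y)\,dy\,d\mu\to f_t^\circ(y)\,dy\,d\mu\quad\text{weakly}.$$

*In the discrete case, if the $\psi_M$ are $T$-optimal, then after modification on null sets $f_t^M\to f_t^\circ$ uniformly on compact sets.*

PROOF. Let $\varphi(y,t)$ be smooth with compact support, and set

$$w(y,t)=\Big(\int_{-\infty}^{y_1}\varphi(r,y_2,\dots,y_n,t)\,dr,\ 0,\dots,0\Big).$$

Then $\operatorname{div}w=\varphi$, and $w$ and all its derivatives are bounded. Take $\eta$ from (3.8). It is bounded in $H$, because $\|\eta\|^2=\langle\eta,A\eta\rangle\le(n+2)U$. The path $k_t=w(\eta_t,t)$ is therefore also bounded in $H$. In discrete time this is because $H$ contains all paths, and in continuous time it follows from the chain rule.

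On $\mathcal E_t$ we have $\nabla f_t^\circ(y)=-a_ty$, and $f_t^\circ$ vanishes on the boundary. Integration by parts gives

$$E\langle\eta,k\rangle=E\langle A\eta,k\rangle=\int u_t\int_{\mathcal E_t}y^\top a_tw\,dy\,d\mu=\int u_t\int f_t^\circ\varphi\,dy\,d\mu.$$

For small $\epsilon$ of either sign, $y\mapsto y+\epsilon w(y,t)$ is a diffeomorphism with Jacobian $1+\epsilon\varphi$, and it moves points by $O(\epsilon)$. Thus the density of $\eta_t+\epsilon k_t$ is everywhere at most $u_t(1-\epsilon\varphi+C\epsilon^2)$. For all $g\in\mathcal F$ we obtain

$$\min\Phi_g\le E\Phi_g(\eta+\epsilon k)\le v+\epsilon\int u_t\int(f_t^\circ-g_t)\varphi\,dy\,d\mu+C\epsilon^2,\tag{3.10}$$

with $C$ independent of $g$.

Take $g=\tilde f^M$. By (3.1) the left side of (3.10) tends to $v$. Using both signs of $\epsilon$ and then letting $\epsilon\to0$, we see that the double integral tends to $0$. Since $\varphi$ is Lipschitz, replacing $\tilde f^M$ by $f^M$ changes it by $O(1/R)$. The measures $u_tf_t^M\,dy\,d\mu$ and $u_tf_t^\circ\,dy\,d\mu$ all have mass $U$, so the former converge weakly to the latter. Dividing by the positive continuous function $u_t$ proves the first assertion.

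Now let time be discrete and $\psi_M$ be $T$-optimal. Let $p$ be the joint density. Theorem 2 of Stone (1979) gives constants $\lambda(t)$ such that $\psi_M(\cdot,t)=(\log g_t-\log\lambda(t))^+$ almost everywhere, where

$$g_t(x_t)=\int p(x_0,\dots,x_T)\exp\Big(-\sum_{s\ne t}\psi_M(x_s,s)\Big)\prod_{s\ne t}dx_s.$$

Since $p$ is normal, $g_t$ is a fixed Gaussian factor times the Laplace transform of a positive measure. So $\log g_t(y)+b|y|^2$ is convex for some $b>0$ independent of $M$. Then $\psi_M(y,t)+b|y|^2$ is convex, and by (2.1) so is $m(t)f_t^M(y)+b|y|^2$. Nonnegative convex functions with bounded integrals over each ball are locally bounded and equicontinuous. Their weak convergence is therefore uniform on compact sets. ∎

*Search on the line.* For $n=1$, condition (3.8) is a question about correlations of uniform variables. Every $k\times k$ correlation matrix is that of a vector with uniform marginals if and only if $k\le9$. The positive part is due to Devroye and Letac (2015). The negative part is due to Wang, Wang and Wang (2019) for $k\ge12$ and to Wang and Zhang (2026, theorem 1.1) for all $k\ge10$.

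**COROLLARY 1.** *Let $n=1$ and let time be discrete. With at most nine search times, the canonical plans are asymptotically optimal for every Gaussian target and every $m$. For each larger number of search times there is a Gaussian target with a joint density for which, with $m\equiv1$, no family of paraboloid plans is asymptotically optimal.*

PROOF. With at most nine times, there is a centered vector $\eta$ with uniform marginals and the same covariance matrix as $\zeta$. Since $\zeta$ lies in the subspace $N$, so does $\eta$, and (3.8) holds.

The correlation matrices attainable with uniform marginals form a convex set. With ten or more times, therefore, some extreme point $\Lambda$ of the set of correlation matrices is unattainable. Let $\Pi$ be the Euclidean projection onto $\ker\Lambda$, and let $X$ have covariance matrix $(c_1I+\Pi)^{-1}$. Thus $\|h\|^2=c_1|h|^2+|\Pi h|^2$.

Choose $\Sigma$ with $(L_s\Sigma L_t^*)=\Lambda$. Then $S_t=1$ and $\langle h,(I-A)h\rangle=|\Pi h|^2$, so (3.3) holds with $N=\operatorname{range}\Lambda$. If $\eta$ satisfied (3.8), its covariance matrix $\Lambda'$ would be a correlation matrix with range in that of $\Lambda$. Both matrices $\Lambda\pm\epsilon(\Lambda'-\Lambda)$ would be correlation matrices for small $\epsilon$, forcing $\Lambda'=\Lambda$. This contradicts the choice of $\Lambda$. ∎

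## 4. The role of the state dimension

We say that a Gaussian target has *state dimension at most $d$* if $X_t=C_tZ_t$, where $C_t$ is a bounded Borel family of $n\times d$ matrices and $Z$ is a centered Gaussian process in $\mathbb R^d$ whose increments are independent of its past. Every Gaussian target is said to have state dimension at most $\infty$.

Suppose that the position is a linear function of a $d$-dimensional Gaussian state. If the state obeys a linear stochastic differential equation with additive noise and bounded coefficients, or a linear recursion with independent noise and invertible transition matrices, then the definition is met. One obtains $Z$ by multiplying the state by the inverse of the fundamental matrix.

Define $\kappa(n,d)=1$ for $d\le n+2$, and

$$\kappa(n,d)=\frac{\Gamma(d/2)}{\Gamma((d-n)/2)\,\Gamma(1+n/2)}\Big(\frac{n+2}{d}\Big)^{n/2}\quad\text{for }n+2\le d<\infty.$$

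The two definitions agree at $d=n+2$. Let

$$\kappa(n,\infty)=\lim_{d\to\infty}\kappa(n,d)=\frac{(1+n/2)^{n/2}}{\Gamma(1+n/2)}.$$

A normal density with covariance $S$ has maximum $\kappa(n,\infty)u(S)$. We have $\kappa(1,\infty)=\sqrt{6/\pi}$ and $\kappa(2,\infty)=2$.

**THEOREM 3.** *If a Gaussian target has state dimension at most $d$, then*

$$v\le\gamma\le\kappa(n,d)^{2/(n+2)}\,v.\tag{4.1}$$

*In particular, the canonical plans are asymptotically optimal when $d\le n+2$.*

*If $n+3\le d\le\infty$, then $\kappa(n,d)>1$ and the constant in (4.1) is the best possible, even among discrete-time targets with a joint density (with $T$ and $m$ allowed to vary). Consequently there are such targets, of state dimension at most $n+3$, for which no family of paraboloid plans is asymptotically optimal.*

Since $V=vM^{2/(n+2)}$, the theorem says that $\kappa(n,d)$ is the least multiple of the effort which always lets the canonical plan match the optimal exponent.

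*Proof of the bound.* For $d=\infty$, apply lemma 3(b) to $\zeta$. Let $d$ be finite. We first show that

$$\dim N\le d.\tag{4.2}$$

Let $G_t$ be the covariance matrix of $Z_t$, so that $K(s,t)=C_sG_{\min(s,t)}C_t^\top$. For $h\in N$ put $z(h)=\int G_tC_t^\top a_th_t\,d\mu\in\mathbb R^d$. The equation $h=Ah$ reads

$$h_s=\int K(s,t)a_th_t\,d\mu(t)=C_sz(h)-\int_{t>s}C_s(G_t-G_s)C_t^\top a_th_t\,d\mu(t).$$

If $z(h)=0$, then $|h_s|\le C\int_{t>s}|h_t|\,dt$, and backward induction or Gronwall's inequality gives $h=0$. So the linear map $z$ is one-to-one on $N$, and (4.2) follows.

We may enlarge $d$ so that $d\ge n+2$. Let $\theta$ be uniform on the unit sphere of $\mathbb R^d$. If $O$ is an $n\times d$ matrix with $OO^\top=I$, then $O\theta$ has the density

$$s_d(1-|y|^2)^{(d-n-2)/2}\quad\text{on }|y|<1,\qquad s_d=\frac{\Gamma(d/2)}{\pi^{n/2}\Gamma((d-n)/2)}=\kappa(n,d)\,c_nd^{n/2}.\tag{4.3}$$

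For $d=n+2$ this density is constant, which is Archimedes' theorem.

By (3.3) and (4.2) we may write $\Sigma=BB^*$ with $B:\mathbb R^d\to N$ linear. Let $\eta=\sqrt d\,B\theta$. Then $E\|\eta\|^2=\operatorname{tr}\Sigma=nU$. Also $L_tB=S_t^{1/2}O$ for a matrix $O$ with $OO^\top=I$. By (4.3) the density of $\eta_t$ is at most $\kappa(n,d)u_t$, and lemma 3(b) gives (4.1).

*Proof of sharpness.* Let $d\ge n+3$ and $\kappa=\kappa(n,d)$. Let $g$ be the density of $\sqrt d\,O\theta$, or the standard normal density if $d=\infty$. It has covariance $I$ and attains its maximum $\kappa c_n$ only at the origin. Thus

$$c_n=\int q_Ig\,dy\le\int\pi_Ig\,dy<\kappa c_n,$$

and $\kappa>1$. Since $\kappa(n,d)\to\kappa(n,\infty)$, it is enough to prove sharpness for finite $d$.

Let $O_0,O_1,\dots$ be equidistributed for the rotation invariant probability on $\{O:OO^\top=I\}$. Let $\xi_0,\xi_1,\dots$ be independent standard normal vectors in $\mathbb R^d$. For $\epsilon>0$ take

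$$X_t=O_t\big(\xi_0+\epsilon(\xi_1+\dots+\xi_t)\big),\qquad m(t)=\frac1{T+1}.$$

This target has a joint density and state dimension at most $d$. The quantity $\|h\|^2$ is the least value of $\sum|x_s|^2$ over representations $h_t=O_t(x_0+\epsilon(x_1+\dots+x_t))$.

Inserting in (3.2) the covariance operator of the path $t\mapsto rd^{-1/2}O_t\xi_0$ gives

$$v\le v_0\equiv\min_{r>0}\{\tfrac12r^2+c_nd^{n/2}r^{-n}\}.\tag{4.4}$$

To bound $\gamma$ from below, let $0<\delta<1$. Let $p$ be a continuous, radially nonincreasing probability density supported in $|y|\le\delta$, and use the profile $f_t=p$. Minimizers of $\Phi_f$ satisfy $\sum|x_s|^2\le2\max p$. By uniform convergence on bounded sets,

$$\lim_{\epsilon\to0}\min\Phi_f=\min_{x\in\mathbb R^d}\Big\{\tfrac12|x|^2+\frac1{T+1}\sum_{t=0}^Tp(O_tx)\Big\}.$$

The averages on the right are equicontinuous in $x$. As $T\to\infty$ they converge uniformly on bounded sets to $\bar p(|x|)$, where $\bar p(r)=Ep(rO\theta)$.

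The function $\bar p$ is nonincreasing. By (4.3), $\bar p(r)\ge(1-\delta)^{d/2}s_dr^{-n}$ for $r\ge\sqrt\delta$. Hence $\bar p(r)\ge(1-\delta)^{d/2}s_d\delta^{-n/2}$ for $r\le\sqrt\delta$, and

$$\liminf_{\delta\to0}\ \min_{r\ge0}\{\tfrac12r^2+\bar p(r)\}\ge\min_{r>0}\{\tfrac12r^2+s_dr^{-n}\}=\kappa^{2/(n+2)}v_0.$$

Choose $\delta$ small, then $T$ large, and then $\epsilon$ small. Since $\gamma\ge\min\Phi_f$, (4.4) shows that $\gamma/v$ comes arbitrarily close to $\kappa^{2/(n+2)}$. The final assertion follows from theorem 1. ∎

*Position and velocity.* Consider the integrated Ornstein-Uhlenbeck model

$$dX_t=Y_t\,dt,\qquad dY_t=-bY_t\,dt+\sigma\,dW_t,$$

with $\sigma>0$ and a nonsingular normal initial state. Here $d=2n$ and $H=W^{2,2}$. The inequality $2n\le n+2$ holds on the line and, with equality, in the plane. In these cases theorems 1, 2 and 3 show that the canonical plans are asymptotically optimal, and that the profiles of all asymptotically optimal plans converge weakly to theirs.

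*Arbitrary levels of effort.* The factor $\kappa(n,\infty)$ suffices without any passage to the limit, provided the ellipsoids are chosen for the given $M$.

**THEOREM 4.** *For every Gaussian target in discrete time and every $M>0$, there is a paraboloid plan $\psi\in\Psi(\kappa(n,\infty)Mm)$, centered on the mean track, with $Q[\psi]\le Q^*(M)$.*

PROOF. The path $X$ is a standard normal vector in $H$. The centered normal law with covariance operator $\Lambda$ has relative entropy $D(\Lambda)=\frac12[\operatorname{tr}(\Lambda-I)-\log\det\Lambda]$ with respect to the law of $X$. Put $M'=\kappa(n,\infty)M$, and let $\Lambda$ minimize

$$D(\Lambda)+M'\int u(L_t\Lambda L_t^*)\,d\mu$$

over positive definite operators. A minimizer exists because $D$ has compact sublevel sets. Write

$$S_t'=L_t\Lambda L_t^*,\qquad U'=M'\int u(S_t')\,d\mu,\qquad A'=M'\int L_t^*a(S_t')L_t\,d\mu.$$

Stationarity gives $\Lambda^{-1}=I-A'$, and hence $\operatorname{tr}(\Lambda-I)=\operatorname{tr}A'\Lambda=nU'$. The plan $\psi(y,t)=M'm(t)\pi_{S_t'}(y)$ therefore satisfies

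$$Q[\psi]\le e^{-(n+2)U'/2}\,Ee^{\langle X,A'X\rangle/2}=e^{-(n+2)U'/2}(\det\Lambda)^{1/2}=e^{-D(\Lambda)-U'}.$$

Under the normal law with covariance $\Lambda$, the position at time $t$ has density at most $\kappa(n,\infty)u(S_t')$. Thus for any plan in $\Psi(Mm)$, the expected total effort density along the path under this law is at most $U'$. Changing to this law and applying Jensen's inequality gives $Q^*(M)\ge e^{-D(\Lambda)-U'}$. ∎

## 5. The special case of a Markov target

When the state dimension is $n$, the position is itself the state, as for Brownian and Ornstein-Uhlenbeck targets. In this case we can find the optimal failure probability up to a constant factor. Let

$$F_n(V)=\Pr\{\chi^2_{n+2}>2V\},$$

so that $F_2(V)=(1+V)e^{-V}$ is Koopman's formula.

**THEOREM 5.** *Let the Gaussian target have state dimension at most $n$. Put $\Delta=\prod(1-\alpha_j)^{-1/2}$, the product being over the eigenvalues of $A$ less than $1$, with multiplicity. Then $\Delta$ is finite and independent of $M$, and for every $M>0$,*

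$$F_n(V)\le Q^*(M)\le Q[\psi_M^\circ]\le\Delta\,F_n(V).$$

PROOF. The product is finite because $A$ is of trace class. Since $S_t$ is nonsingular, $\Sigma$ has rank at least $n$, and (4.2) gives $\dim N=n$.

Let $\xi$ be a standard normal vector in $\mathbb R^n$, with density $\phi$, and let $w_0(z)=(V-\frac12|z|^2)^+$. Then $Ee^{-w_0(\xi)}$ is the probability that $\frac12|\xi|^2$ plus an independent unit exponential variable exceeds $V$. This probability is $F_n(V)$. In (3.7), separate the $n$ eigenvalues equal to $1$ from the others, and use $(x-b)^+\ge x^+-b$ for $b\ge0$. This proves the upper bound.

For the lower bound we condition on part of the motion and then reduce to a stationary problem in the manner of Stone and Richardson (1974). Choose an orthonormal basis of $N$, and let $B_t$ and $\Sigma_0$ be the matrices of $L_t$ and $\Sigma$ on $N$. By (G1) we may write $X_t=B_t\xi+Y_t$ with $Y$ independent of $\xi$. Since $S_t=B_t\Sigma_0B_t^\top$, each $B_t$ is invertible. Since $A$ is the identity on $N$,

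$$I=\int B_t^\top a_tB_t\,d\mu=U\Sigma_0^{-1}.$$

Thus $u_t=c_nU^{-n/2}|\det B_t|^{-1}$.

Fix $\psi\in\Psi(Mm)$ and a path $Y$, and put $w(z)=\int\psi(B_tz+Y_t,t)\,dt$. Then

$$\int w\,dz=M\int|\det B_t|^{-1}d\mu=\frac{MU^{1+n/2}}{c_n}=\int w_0\,dz.$$

The last equality holds because $w_0=UR^2\pi_S/u(S)$ for $S=UR^2I$.

The function $\phi e^{-w_0}$ is at most $\lambda=(2\pi)^{-n/2}e^{-V}$, with equality where $w_0>0$. By convexity of the exponential,

$$\int\phi\,(e^{-w}-e^{-w_0})\,dz\ge-\int\phi\,e^{-w_0}(w-w_0)\,dz\ge-\lambda\int(w-w_0)\,dz=0.$$

So the probability of failure given $Y$ is at least $F_n(V)$. Averaging over $Y$ proves the theorem. ∎

*Brownian motion in the plane.* For the simplest case of the problem of Hellman (1972), every quantity in theorem 5 can be computed.

**COROLLARY 2.** *Let $X_t=X_0+\sigma W_t$ for $0\le t\le T$, where $W$ is planar Brownian motion, $X_0$ is an independent centered normal vector with covariance $s^2I$, and $s,\sigma>0$. Let effort be applied at the constant rate $M$. Define $\beta$, $\ell$ and $\rho>0$ by*

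$$\sinh\beta=\frac{\sigma\sqrt T}{s},\qquad\ell=T\coth\beta,\qquad\rho(t)^2=2\sigma\sqrt{\frac M\pi}\ \frac{\ell^2-(T-t)^2}{\ell}.$$

*Then*

$$\psi_M^\circ(y,t)=\frac{2M}{\pi\rho(t)^2}\Big(1-\frac{|y|^2}{\rho(t)^2}\Big)^+,\qquad V=\frac\beta\sigma\sqrt{\frac M\pi},$$

*and for every $M>0$,*

$$(1+V)e^{-V}\le Q^*(M)\le Q[\psi_M^\circ]\le\frac{\sinh\beta}{\beta}\,(1+V)e^{-V}.\tag{5.1}$$

PROOF. Take $m\equiv1$. By (2.1) it suffices to identify the canonical plan for $M=1$. Put $k=2\sigma/\sqrt\pi$. Direct calculation gives

$$\ddot\rho=-k^2\rho^{-3},\qquad\dot\rho(T)=0,\qquad\dot\rho(0)=\sigma^2s^{-2}\rho(0).\tag{5.2}$$

Also $\tau(t)=k\int_0^t\rho(r)^{-2}dr$ maps $[0,T]$ onto $[0,\beta]$.

Let $\Sigma$ be the covariance operator of the path $\frac12\rho(t)\xi$, where $\xi$ is standard normal in the plane. Then $S_t=\frac14\rho^2I$, $u_t=1/(\pi\rho^2)$, and $a_t=k^2\sigma^{-2}\rho^{-4}I$.

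The norm of $H$ is given by $\|h\|^2=s^{-2}|h_0|^2+\sigma^{-2}\int|\dot h_t|^2dt$. Substitute $h_t=\rho(t)g(\tau(t))$ and integrate by parts. By (5.2) the boundary terms cancel, leaving

$$\|h\|^2=\frac k{\sigma^2}\int_0^\beta(|g'|^2+|g|^2)\,d\tau,\qquad\langle h,Ah\rangle=\frac k{\sigma^2}\int_0^\beta|g|^2\,d\tau.$$

Thus $A\le I$, and $N$ consists of the paths with $g$ constant. So (3.3) holds, and $v=2U=\beta/(\sigma\sqrt\pi)$.

Expanding $g$ in the functions $\cos(j\pi\tau/\beta)$ shows that the eigenvalues of $A$ are $(1+j^2\pi^2/\beta^2)^{-1}$ for $j\ge0$, each with multiplicity two. Hence

$$\Delta=\prod_{j\ge1}\Big(1+\frac{\beta^2}{j^2\pi^2}\Big)=\frac{\sinh\beta}{\beta},$$

and (5.1) follows from theorem 5. ∎

The disks searched by this plan sweep out part of an ellipsoid in space-time, and they stop growing exactly at the deadline $T$. If diffusion at most doubles the target's variance during the search, then $\sinh\beta/\beta<1.14$. The failure probability of the explicit plan is then within 14 percent of the optimum at every level of effort. As $\sigma\to0$, the factor tends to $1$ and $V$ tends to $(MT/\pi s^2)^{1/2}$, so (5.1) reduces to Koopman's solution.
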